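# *Research Note*

Claude

*Autonomous unpublished manuscript*

# The Limits of Tractability in RCC-8: A Classification of All Subclasses

## Abstract

Jonsson and Drakengren classified satisfiability for every subclass of the spatial algebra RCC-5, and asked whether this can also be done for the $2^{256}$ subclasses of RCC-8. Renz later settled the subclasses that contain all basic relations. We remove this restriction, under the usual semantics in which regions need not be connected. We exhibit fifteen subclasses for which path consistency decides satisfiability, and prove that every subclass not contained in one of them is NP-complete. Unless P = NP, RCC-8 therefore has exactly fifteen maximal tractable subclasses. The hardness proof uses no computer search.

## 1. Introduction

Topological information about regions is often incomplete. We may know that one region lies inside another without knowing whether their boundaries meet. The algebra RCC-8 (Randell, Cui, & Cohn, 1992) is the standard language for such information, and RCC-5 is the coarser version that ignores boundaries. Satisfiability is NP-complete for both (Renz & Nebel, 1999), so one would like to know exactly which sets of relations allow efficient reasoning.

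Jonsson and Drakengren (1997) answered this question for RCC-5. They found four maximal tractable subclasses and showed, by a computer analysis, that there are no others. They left open whether such a classification is feasible for RCC-8. The closest results obtained since then are the following:

- Among the subclasses of RCC-8 *that contain all basic relations*, exactly three are maximal tractable: $\widehat{\mathcal H}_8$, $\mathcal C_8$ and $\mathcal Q_8$ (Renz & Nebel, 1999; Renz, 1999).

- There is a dichotomy for languages of any arity that are first-order definable in RCC-5, again provided that they contain the basic relations (Bodirsky & Bodor, 2024).

- Classifications without this proviso are known for Allen's algebra (Krokhin, Jeavons, & Jonsson, 2003) and for partial orders (Broxvall & Jonsson, 2003; Kompatscher & Pham, 2017).

To our knowledge, the question for arbitrary subclasses of RCC-8 has remained open. We answer it in this article. Twelve further classes must be added to the three above, and everything not contained in one of the fifteen is NP-complete. Eleven of the twelve are counterparts of the three smaller RCC-5 classes. The twelfth contains $\{\mathtt{DC},\mathtt{EC},\mathtt{NTPP},\mathtt{EQ}\}$, a relation that is intractable together with the basic relations.

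The main work is the lower bound. The method used for RCC-5 does not carry over directly, for two reasons. It would inspect all sets of at most fifteen relations, and there are more than $10^{23}$ of them. Moreover, closure under converse, intersection and composition can reveal very little: there is an NP-complete subalgebra with six elements, whose only basic relation is equality. We therefore allow definitions by arbitrary networks, as Krokhin et al. (2003) did, and study the minimal relations that a subclass can define.

Section 2 introduces RCC-8 and the closure operation. Section 3 presents the fifteen classes and proves their tractability. Section 4 shows that all remaining subclasses are NP-complete, and Section 5 discusses some consequences.

## 2. The RCC-8 Algebra

A *region* is a non-empty regular closed subset of a topological space. We abbreviate the basic relations $\mathtt{DC}$, $\mathtt{EC}$, $\mathtt{PO}$, $\mathtt{TPP}$, $\mathtt{NTPP}$ by $D,E,O,T,N$, and mark converses with a prime. The set of basic relations is thus $\mathbf B=\{D,E,O,T,N,T',N',EQ\}$. A *relation* is a member of $R_8=2^{\mathbf B}$, and a *subclass* is a subset of $R_8$. We write $\bot=\varnothing$, $\top=\mathbf B$, and

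$$\mathbf I=\{D,E,O\},\quad \mathbf P=\{T,N,T',N'\},\quad \mathbf U=\mathbf I\cup\{T,N\},\quad \mathbf W=\mathbf P\cup\{O,EQ\}.$$

For regions $x,y$, let $x\le y$ mean $x\subseteq y$. Let $x\ll y$ mean that $x\ne y$ and $x$ lies in the interior of $y$. Let $c(x,y)$ be $0$ if the regions are disjoint, $2$ if their interiors meet, and $1$ otherwise. Table 1 defines the basic relations in these terms, where $x<y$ means $x\le y$ and $y\not\le x$. Note that $\mathbf U'$ expresses $x\not\le y$, and $\mathbf W$ expresses $c(x,y)=2$.

| Type of $(x,y)$ | Condition |
|---|---|
| $D$, $E$, $O$ | $x\not\le y$, $y\not\le x$, and $c(x,y)=0,1,2$ respectively |
| $T$ | $x<y$ and not $x\ll y$ |
| $N$ | $x\ll y$ |
| $T'$, $N'$ | $(y,x)$ has type $T$, $N$ respectively |
| $EQ$ | $x\le y$ and $y\le x$ |

Table 1: The basic relations of RCC-8.

We will work with a combinatorial description of finite families of regions.

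**Definition 2.1** A *scenario* $\sigma$ on a finite set $V$ consists of a preorder $\le$, a binary relation $\ll$, and a symmetric function $c:V^2\to\{0,1,2\}$ with $c(x,x)=2$, such that:

- (S1) $x\ll y$ implies $x<y$, and $w\le x\ll y\le z$ implies $w\ll z$;
- (S2) $y\le z$ implies $c(x,y)\le c(x,z)$;
- (S3) $y\ll z$ and $c(x,y)\ge1$ imply $c(x,z)=2$.

We write $\sigma(x,y)$ for the type of $(x,y)$ given by Table 1.

Comparable pairs have $c=2$ by (S2), so the types determine the scenario. An *order scenario* is one with $c=2$ everywhere. For these, only (S1) needs checking.

The next proposition is a form of the known fact that path-consistent networks of basic relations are satisfiable (Nebel, 1995; Renz & Nebel, 1999).

**Proposition 2.2** The scenarios on $V$ are exactly the structures obtained by assigning regions to the members of $V$.

**Proof:** Regions clearly satisfy (S1) and (S2). For (S3), a common point of $x$ and $y$ is interior to $z$. Since $x$ is the closure of its interior, the interiors of $x$ and $z$ meet.

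Conversely, take a scenario and put ${\uparrow}x=\{z\mid x\le z\}$ and ${\Uparrow}x=\{z\mid x\ll z\}$. Form a disjoint sum of blocks. A block is either one isolated point, or two isolated points together with a common limit point. Isolated points are labelled by subsets of $V$. We use

1. a block with the label ${\uparrow}x\cup{\uparrow}y$ whenever $c(x,y)=2$;
2. a block with the labels ${\uparrow}x\cup{\Uparrow}y$ and ${\Uparrow}x\cup{\uparrow}y$ whenever $c(x,y)=1$;
3. a block with the labels ${\uparrow}x$ and ${\Uparrow}x$ for every $x$.

Assign to $z$ the closure of the set of points whose label contains $z$. Labels are upward closed, so $u\le v$ gives inclusion. If $u\ll v$, the region of $v$ contains every block met by the region of $u$. The block of the third kind for $u$ gives the converses of both statements. By (S2) and (S3), the regions of $u$ and $v$ share an isolated point iff $c(u,v)=2$, and they meet iff $c(u,v)\ge1$. □

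A *formula* has the form $xRy$ with $R\in R_8$, and a *network* is a finite set of formulae over a finite set of variables. A *model* is a scenario $\sigma$ on the variables with $\sigma(x,y)\in R$ for every formula $xRy$. For a subclass $\mathcal S$, the problem RSAT($\mathcal S$) is:

INSTANCE: A network $\Theta$ whose relations belong to $\mathcal S$.
QUESTION: Does $\Theta$ have a model?

The problem is in NP, since a scenario can be guessed and checked.

The *composition* $R_1\circ R_2$ is the set of types taken by $(x,z)$ in models of $\{xR_1y,\ yR_2z\}$. It distributes over unions and has $EQ$ as identity. Table 2 is the standard composition table.

| $\circ$ | $D$ | $E$ | $O$ | $T$ | $N$ | $T'$ | $N'$ |
|---|---|---|---|---|---|---|---|
| $D$ | $\top$ | $\mathbf U$ | $\mathbf U$ | $\mathbf U$ | $\mathbf U$ | $D$ | $D$ |
| $E$ | $\mathbf U'$ | $\mathbf I,T,T',EQ$ | $\mathbf U$ | $E,O,T,N$ | $O,T,N$ | $D,E$ | $D$ |
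| $O$ | $\mathbf U'$ | $\mathbf U'$ | $\top$ | $O,T,N$ | $O,T,N$ | $\mathbf U'$ | $\mathbf U'$ |
| $T$ | $D$ | $D,E$ | $\mathbf U$ | $T,N$ | $N$ | $\mathbf I,T,T',EQ$ | $\mathbf U'$ |
| $N$ | $D$ | $D$ | $\mathbf U$ | $N$ | $N$ | $\mathbf U$ | $\top$ |
| $T'$ | $\mathbf U'$ | $E,O,T',N'$ | $O,T',N'$ | $O,T,T',EQ$ | $O,T,N$ | $T',N'$ | $N'$ |
| $N'$ | $\mathbf U'$ | $O,T',N'$ | $O,T',N'$ | $O,T',N'$ | $\mathbf W$ | $N'$ | $N'$ |

Table 2: Composition of basic relations (row $\circ$ column).

We also need the *patchwork property* of RCC-8.

**Theorem 2.3** (Lutz & Miličić, 2007; Bodirsky & Wölfl, 2011) If scenarios on $V_1$ and $V_2$ agree on $V_1\cap V_2$, then some scenario on $V_1\cup V_2$ extends both.

**Definition 2.4** A network with two distinguished variables $u,v$ *defines* the relation $\{\sigma(u,v)\mid\sigma\text{ is a model}\}$. The *closure* $\langle\mathcal S\rangle$ is the set of relations defined by networks over $\mathcal S\cup\{\{EQ\}\}$.

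**Lemma 2.5** RSAT($\langle\mathcal S\rangle$) reduces to RSAT($\mathcal S$) in polynomial time, and $\langle\langle\mathcal S\rangle\rangle=\langle\mathcal S\rangle$. The closure includes $\mathcal S\cup\{\top,\{EQ\}\}$ and is closed under converse, intersection and composition.

**Proof:** In a network over $\langle\mathcal S\rangle$, replace each formula $xRy$ by a fresh copy of a definition of $R$, together with $x\{EQ\}u$ and $y\{EQ\}v$. Models of the new network restrict to models of the old one. Models of the old network extend to the new one, one copy at a time, by Theorem 2.3. This proves $\langle\langle\mathcal S\rangle\rangle=\langle\mathcal S\rangle$, and eliminating the equalities by substitution gives the reduction. The remaining claims follow from definitions with at most two formulae. □

## 3. Tractable Subclasses of RCC-8

Call a relation *two-way* if it omits $O$ and meets both $\{T,N\}$ and $\{T',N'\}$. The fifteen classes are defined in Table 3.

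| Class | A relation $R$ belongs to it iff | Size |
|---|---|---|
| $\widehat{\mathcal H}_8$ | $R$ is not two-way; if $EQ,N\in R$ then $T\in R$; if $EQ,N'\in R$ then $T'\in R$ | 148 |
| $\mathcal C_8$ | $R$ is not two-way; if $E\in R$ and $O\notin R$ then $R\subseteq\{D,E\}$ | 158 |
| $\mathcal Q_8$ | $R$ is not two-way; if $EQ\in R$ and $O\notin R$ then $R\subseteq\{D,E,EQ\}$ | 160 |
| $\mathcal K$ | $R$ is not two-way; if $E\in R$ then $D\in R$ | 138 |
| $\mathcal E$ | $R=\bot$ or $EQ\in R$ | 129 |
| $\mathcal G_{Y,Z}$ (eight classes) | if $R$ meets $\{T,T'\}$ then $Y\in R$; if $R$ meets $\{N,N'\}$ then $Z\in R$ | 136 if $Y=Z$, else 100 |
| $\mathcal L_X$ (two classes) | if $R$ meets $\mathbf U$ then $X\in R$; if $R$ meets $\mathbf U'$ then $X'\in R$ | 74 |

Table 3: The fifteen classes. Here $X\in\{T,N\}$ and $(Y,Z)\in\mathbf I^2-\{(O,O)\}$.

The first three rows restate the definitions of Renz (1999); see also Renz and Nebel (2001). The class $\mathcal G_{O,O}$, defined in the same way as the other $\mathcal G_{Y,Z}$, is left out because it is contained in $\mathcal Q_8$. The last three rows generalize the algebras $R_5^{17}$, $R_5^{20}$ and $R_5^{14}$ of Jonsson and Drakengren, and their models are built on the same ideas.

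One algorithm handles all fifteen classes.

**Definition 3.1** A *support* for $\Theta$ assigns a non-empty relation $M(x,y)$ to every pair of variables, such that $M(x,y)\subseteq R$ for every formula $xRy$ in $\Theta$, and

$$M(x,x)=\{EQ\},\qquad M(y,x)=M(x,y)',\qquad M(x,z)\subseteq M(x,y)\circ M(y,z).$$

The path-consistency algorithm tests in cubic time whether a support exists. Every model gives a support. We say that path consistency *decides* $\mathcal S$ if, conversely, every network over $\mathcal S$ with a support has a model.

**Theorem 3.2** (Renz & Nebel, 1999; Renz, 1999) Path consistency decides $\widehat{\mathcal H}_8$, $\mathcal C_8$ and $\mathcal Q_8$.

Ten of the other classes reduce to these by changing types.

**Lemma 3.3** Let $f:\mathbf B\to\mathbf B$ turn every scenario into a scenario when applied to all its types. Suppose that $f(R)\subseteq R$ and $f(R)\in\mathcal S_0$ for all $R\in\mathcal S$. If path consistency decides $\mathcal S_0$, then it decides $\mathcal S$.

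**Proof:** The first assumption implies that $f$ fixes $EQ$, commutes with converse, and satisfies $f(R_1\circ R_2)\subseteq f(R_1)\circ f(R_2)$. Thus $f$ maps a support for $\Theta$ to a support for $\{x\,f(R)\,y\mid xRy\in\Theta\}$. This network is over $\mathcal S_0$, so it has a model. Since $f(R)\subseteq R$, that model satisfies $\Theta$. □

**Theorem 3.4** Path consistency decides $\mathcal K$, $\mathcal E$ and every $\mathcal G_{Y,Z}$.

**Proof:** We apply Lemma 3.3. Types that are not mentioned are fixed by $f$.

For $\mathcal K$, send $E$ to $D$. This replaces the value $1$ of $c$ by $0$, which preserves (S1)–(S3). For $R\in\mathcal K$ we have $f(R)=R-\{E\}\in\mathcal C_8$.

For $\mathcal E$, send every type to $EQ$. Then $f(R)\subseteq R$ and $f(R)\in\mathcal Q_8$.

For $\mathcal G_{Y,Z}$, send $T,T'$ to $Y$ and $N,N'$ to $Z$. In the resulting structure, $\le$ is an equivalence relation, $\ll$ is empty, and $c$ depends only on the equivalence classes. It is therefore a scenario. For $R\in\mathcal G_{Y,Z}$ we have $f(R)=R-\mathbf P\in\mathcal Q_8$. □

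**Theorem 3.5** Path consistency decides $\mathcal L_T$ and $\mathcal L_N$.

**Proof:** Let $M$ be a support for a network over $\mathcal L_X$. Put $x\sqsubseteq y$ iff $M(x,y)\subseteq\{T,N,EQ\}$. This is a preorder, in which $x$ and $y$ are equivalent iff $M(x,y)=\{EQ\}$. Extend it to a linear order of the equivalence classes, and take the order scenario in which every strictly increasing pair has type $X$.

Consider a formula $xRy$. If $x$ and $y$ are equivalent, then $EQ\in R$. If $x$ strictly precedes $y$, then $y\not\sqsubseteq x$, so $M(x,y)$ meets $\mathbf U$ and $X\in R$. The third case is symmetric. □

None of the classes is redundant.

**Proposition 3.6** No class in Table 3 is contained in another.

**Proof:** By inspection of Table 3, each list below is contained in the class beside it and in none of the other fourteen.

| Class | Relations |
|---|---|
| $\widehat{\mathcal H}_8$ | $\{O\},\{N\},\{E,T,EQ\}$ |
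| $\mathcal C_8$ | $\{O\},\{N\},\{E\},\{N,EQ\}$ |
| $\mathcal Q_8$ | $\{O\},\{N\},\{E,EQ\},\{O,N,EQ\}$ |
| $\mathcal K$ | $\{O\},\{N\},\{D,E,N,EQ\}$ |
| $\mathcal E$ | $\{O,EQ\},\{T,T',EQ\}$ |
| $\mathcal G_{Y,Z}$ | $\{O\},\{Y,T,T'\},\{Z,N,N'\}$ |
| $\mathcal L_X$ | $\{X\},\{X,X'\}$ |

□

## 4. Classification of RCC-8

**Up to and including Lemma 4.11, we assume that $\mathcal S=\langle\mathcal S\rangle$ and that $\mathcal S$ is contained in none of the fifteen classes.** We first find a minimal member of $\mathcal S$ that consists of proper-part relations. We then give two reductions, one for a symmetric such member and one for a directed one.

**Definition 4.1** For $X\in\mathbf B$, let $\widehat X$ be the intersection of all members of $\mathcal S$ that contain $X$. Write $X\to Y$ if $Y\in\widehat X$. An *atom* is a minimal non-empty member of $\mathcal S$ other than $\{EQ\}$.

The following facts are immediate from closure under intersection and converse.

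- Each $\widehat X$ belongs to $\mathcal S$, and $\widehat{EQ}=\{EQ\}$.
- The relation $\to$ is transitive, and $X\to Y$ implies $X'\to Y'$. In particular, $\widehat D$, $\widehat E$ and $\widehat O$ are symmetric.
- An atom that meets a member of $\mathcal S$ is contained in it. Hence distinct atoms are disjoint, no atom contains $EQ$, and $\widehat X=A$ for every $X$ in an atom $A$.
- The converse of an atom is an atom.

The next lemma lets us change one type in a scenario while keeping control of the others. It is a finite version of the use of endomorphisms in the theory of cores (Bodirsky, 2007).

**Lemma 4.2** Let $\sigma$ be a scenario with $\sigma(u,v)\to Z$. There is a scenario $\tau$ on the same set with $\tau(u,v)=Z$ and $\sigma(x,y)\to\tau(x,y)$ for all $x,y$.

**Proof:** The network of all formulae $x\,\widehat{\sigma(x,y)}\,y$ defines a member of $\mathcal S$ on $u,v$. This relation contains $\sigma(u,v)$, so it contains $Z$. □

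Observe that a pair whose type under $\sigma$ lies in an atom has its type under $\tau$ in the same atom.

**Lemma 4.3** For every basic relation $Y\ne EQ$, the relation $\widehat Y$ contains an atom.

**Proof:** Suppose not. Every non-empty member of $\mathcal S$ inside $\widehat Y$ contains a minimal one, which must be $\{EQ\}$. Hence $Z\to EQ$ for all $Z\in\widehat Y$.

Let $X$ be any basic relation. We have $X\in O\circ O$ and $O\in Y\circ Y'$. By Theorem 2.3, there is a scenario in which a pair $(u,v)$ of type $X$ is joined, ignoring directions, by a path of four pairs of type $Y$. Apply Lemma 4.2 four times to turn these pairs into $EQ$, one after another. This is possible because their types remain in $\widehat Y$, and a pair of type $EQ$ keeps that type. In the end $(u,v)$ has type $EQ$, so $X\to EQ$. As $X$ was arbitrary, $\mathcal S\subseteq\mathcal E$, a contradiction. □

**Lemma 4.4** There is an atom $A$ such that either $A\subseteq\{T,N\}$, or $A$ is one of $\{T,T'\}$, $\{N,N'\}$ and $\mathbf P$.

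**Proof:** If $T\to Y$ and $N\to Z$ for some $Y,Z\in\mathbf I$, then $\mathcal S\subseteq\mathcal G_{Y,Z}$. This is excluded, also for $\mathcal G_{O,O}\subseteq\mathcal Q_8$. So $\widehat T$ or $\widehat N$ is disjoint from $\mathbf I$, and Lemma 4.3 gives an atom $A\subseteq\mathbf P$. It equals its converse or is disjoint from it. Up to converse, the only possibility not listed in the lemma is $A=\{T,N'\}$.

Suppose that this is an atom, so that $N'\to T$. Take the order scenario

$$v<a_1<a_2<a_3<u$$

in which $(a_1,a_2)$ and $(a_2,a_3)$ have type $T$ and all other increasing pairs have type $N$. The following pairs have their types in $A$:

$$(u,v),\quad (u,a_i),\quad (a_i,v),\quad (a_1,a_2),\quad (a_2,a_3),\quad (a_3,a_1).$$

Lemma 4.2 gives a scenario $\tau$ in which this still holds and $\tau(u,v)=T$. We argue in $\tau$. If $a_i\ll u$, then $(a_i,v)$ has type $N\notin A$. If $v\ll a_i$, then $(u,a_i)$ has type $N\notin A$. Hence $u<a_i<v$ for all $i$. Now $a_i\ll a_j$ would imply $u\ll v$, so the last three pairs all have type $T$. This gives $a_1<a_2<a_3<a_1$, which is impossible. □

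We treat symmetric atoms first. Given a symmetric atom $A\subseteq\mathbf P$, call two variables of a scenario *adjacent* if their type lies in $A$. For $A=\{T,T'\}$, adjacency need not be comparability in any partial order. It is so locally, however.

**Lemma 4.5** Let $A\subseteq\mathbf P$ be a symmetric atom, and let $z$ be a variable of a scenario. The variables adjacent to $z$ carry a strict partial order $\prec$ whose comparable pairs are exactly the adjacent pairs.

**Proof:** For $A=\mathbf P$ use $<$, and for $A=\{N,N'\}$ use $\ll$.

Let $A=\{T,T'\}$. Split the neighbours of $z$ into the set $V^-$ of those below $z$ and the set $V^+$ of those above it. By (S1), neither set contains a pair of type $N$. Within each set, put $x\prec y$ iff $y<x$. For $x\in V^-$ and $y\in V^+$, put $x\prec y$ iff $(x,y)$ has type $T$. The comparable pairs are then the adjacent ones.

Transitivity is clear within each set. If $x_1\prec x_2\prec y$ with $x_1,x_2\in V^-$ and $y\in V^+$, then $x_2<x_1<y$. Since $(x_2,y)$ has type $T$, so has $(x_1,y)$ by (S1). If $x\prec y_1\prec y_2$ with $x\in V^-$ and $y_1,y_2\in V^+$, then $x<y_2<y_1$, and the same argument applies. □

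**Lemma 4.6** If $A\subseteq\mathbf P$ is a symmetric atom, then $\widehat O\cap A=\varnothing$.

**Proof:** Choose $X\in A\cap\{T,N\}$. If $A$ were the only atom, Lemma 4.3 would give $Y\to X$ and $Y\to X'$ for all $Y\ne EQ$, and thus $\mathcal S\subseteq\mathcal L_X$. So there is another atom $B$. Both $B$ and $B'$ are disjoint from $A$.

If $O\in B$, then $\widehat O=B$ and we are done. If $B\subseteq\{D,E\}$, Table 2 gives $O\in B\circ A\subseteq\mathbf U$. Since $\widehat O$ is symmetric, $\widehat O\subseteq\mathbf U\cap\mathbf U'=\mathbf I$, and we are done again.

Otherwise $B$ meets $\mathbf P$. After replacing $B$ by $B'$ if necessary, two cases remain. In each we suppose that $\widehat O$ meets $A$ and derive a contradiction.

*Case 1: $A=\{N,N'\}$ and $T\in B$.* Take the order scenario with the three levels

$$m\ <\ p,q,k\ <\ u,v$$

in which the pairs of type $N$ are exactly $(m,k)$, $(m,u)$, $(m,v)$, $(p,u)$ and $(q,v)$. It satisfies (S1), and $(u,v)$ has type $O$. Use Lemma 4.2 to make $u$ and $v$ adjacent. In the new scenario, the former $N$-pairs are adjacent and the former $T$-pairs are not.

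Thus $m,u,v$ form a chain under $\ll$. Each of the three has a neighbour that is adjacent to neither of the other two, namely $k$, $p$ and $q$ respectively. For the middle element of the chain, this contradicts the transitivity of $\ll$.

*Case 2: $A=\{T,T'\}$ and $N\in B$.* Take the order scenario generated by

$$l\ <\ u,v\ <\ z\ <\ p,q,h\qquad\text{and}\qquad h<k,$$

in which the pairs of type $N$ are exactly

$$l\ll p,q,h,k;\qquad u\ll q,k;\qquad v\ll p,k.$$

It satisfies (S1), and $(u,v)$ has type $O$. Use Lemma 4.2 to make $u$ and $v$ adjacent. The eight former $N$-pairs are non-adjacent in the new scenario. The former $T$-pairs are adjacent. They include $lu$, $lv$, $up$, $uh$, $vq$, $vh$, $hk$ and all pairs containing $z$.

Let $\prec$ be the order that Lemma 4.5 gives for $z$. We use the standard forcing rule for comparability graphs (see Golumbic, 1980): two non-adjacent neighbours of a variable lie on the same side of it. The construction is symmetric under exchanging $u,p$ with $v,q$, so assume $u\prec v$. Writing the non-adjacent pair above each step, we get

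$$u\prec v\ \overset{vp}{\Longrightarrow}\ u\prec p\ \overset{lp}{\Longrightarrow}\ u\prec l\ \overset{lh}{\Longrightarrow}\ u\prec h\ \overset{uk}{\Longrightarrow}\ k\prec h\ \overset{vk}{\Longrightarrow}\ v\prec h\ \overset{lh}{\Longrightarrow}\ v\prec l\ \overset{lq}{\Longrightarrow}\ v\prec q.$$

Hence $u\prec v\prec q$, although $u$ and $q$ are non-adjacent. □

**Lemma 4.7** If there is a symmetric atom $A\subseteq\mathbf P$, then RSAT($\mathcal S$) is NP-hard.

**Proof:** We reduce from the comparability sandwich problem, which is NP-complete (Golumbic, Kaplan, & Shamir, 1995). An instance consists of a finite set $V$ and disjoint sets $F_1,F_0$ of unordered pairs from $V$. The question is whether some strict partial order on $V$ makes all pairs in $F_1$ comparable and all pairs in $F_0$ incomparable. With a new variable $z$, let

$$\Theta=\{xAz\mid x\in V\}\ \cup\ \{xAy\mid xy\in F_1\}\ \cup\ \{x\widehat Oy\mid xy\in F_0\}.$$

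We show that $\Theta$ has a model iff such an order exists.

*only-if:* Apply Lemma 4.5 to $z$. The pairs in $F_1$ are adjacent, and those in $F_0$ are non-adjacent by Lemma 4.6.

*if:* Add $z$ to the order as a greatest element, and choose $X\in A\cap\{T,N\}$. Give type $X$ to all strictly increasing pairs and type $O$ to all incomparable pairs. This order scenario is a model. □

We now turn to directed atoms.

**Lemma 4.8** If some atom is contained in $\{T,N\}$, then $\widehat N\subseteq\{T,N\}$, and $\mathbf W$, $\mathbf U'$ and $\mathbf I$ belong to $\mathcal S$.

**Proof:** The composition of that atom with itself contains $N$ and lies in $\{T,N\}$. Thus $\widehat N\subseteq\{T,N\}$, and $\mathbf W=(\widehat N)'\circ\widehat N\in\mathcal S$.

Put $X=N$ if $\widehat N=\{N\}$, and $X=T$ otherwise. In the second case $\{N\}\notin\mathcal S$, so in both cases every atom inside $\widehat N$ contains $X$. By Lemma 4.3 there is therefore exactly one such atom, say $A$.

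Suppose that $A$ and $A'$ are the only atoms. Then $N\to X$, and Lemma 4.3 and symmetry give $Y\to X$ for all $Y\in\mathbf I$. We claim that also $T\to X$. This is trivial if $X=T$. If $X=N$, then $T\to N$ or $T\to N'$. In the latter case, take the chain $a_1<a_2<a_3$ in which only $(a_1,a_3)$ has type $N$. Lemma 4.2 gives a scenario with $a_2\ll a_1$, in which still $a_1\ll a_3$. There $(a_2,a_3)$ has type $N$, so $T\to N$ after all. Thus $Y\to X$ for all $Y\in\mathbf U$, and $\mathcal S\subseteq\mathcal L_X$, a contradiction.

So there is an atom $B\ne A,A'$. It is disjoint from $\widehat N$ and $(\widehat N)'$. After taking the converse if necessary, it meets $\mathbf I\cup\{T\}$, and Table 2 gives $O\in(\widehat N)'\circ B$. If $w\widehat Nu$ and $u\le v$ hold in a scenario, then $w\widehat Nv$ holds, so $wBv$ does not. Therefore $(\widehat N)'\circ B\subseteq\mathbf U'$.

Since $\widehat O$ is symmetric, $\widehat O\subseteq\mathbf U\cap\mathbf U'\cap\mathbf W=\{O\}$. Finally, $\mathbf U'=\{O\}\circ(\widehat N)'$ and $\mathbf I=\mathbf U\cap\mathbf U'$. □

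Our second reduction needs a source of binary choices. The following device plays the role of the polarity constraints of Renz and Nebel (1999).

**Definition 4.9** A *gate* is an ordered pair $(a,b)$ of variables. It *holds* in a scenario if $a\le b$, and *fails* otherwise. A *switch* is a network over $\mathcal S$ with two gates, numbered $0$ and $1$, such that at least one gate holds in every model, and each gate fails in some model.

**Lemma 4.10** If some atom is contained in $\{T,N\}$, then there is a switch.

**Proof:** By Lemma 4.8, $\mathbf W,\mathbf I\in\mathcal S$. If $\mathcal S$ contains a two-way relation $R$, then the formula $x(R\cap\mathbf W)y$ is a switch with gates $(x,y)$ and $(y,x)$.

Assume that $\mathcal S$ has no two-way relation. Since $\mathcal S$ is not contained in $\mathcal C_8$, $\mathcal Q_8$ or $\widehat{\mathcal H}_8$, it contains, after taking converses, relations $R_1,R_2,R_3$ such that

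1. $E\in R_1$, and $R_1\cap\mathbf W$ is a non-empty subset of $\{T,N,EQ\}$;
2. $\{EQ\}\subsetneq R_2\cap\mathbf W\subseteq\{T,N,EQ\}$;
3. $N,EQ\in R_3$ and $T\notin R_3$.

We have $\widehat E\subseteq R_1\cap\mathbf I\subseteq\{D,E\}$. Since $\mathcal S\not\subseteq\mathcal K$, we also have $D\notin\widehat E$. Hence $\{E\}\in\mathcal S$. Furthermore,

$$\{N,EQ\}=\big((R_2\cap\mathbf W)\circ(R_2\cap\mathbf W)\big)\cap R_3\in\mathcal S.$$

We claim that the following network is a switch with gates $(z,w)$ and $(z,y)$:

$$w\{E\}x,\qquad w\{N,EQ\}z,\qquad x\{N,EQ\}y,\qquad zR_1y.$$

If $(z,w)$ fails in a model, then $w\ll z$. By (S3), $c(x,z)=2$, and by (S2), $c(z,y)=2$. So the type of $(z,y)$ lies in $R_1\cap\mathbf W$, and $(z,y)$ holds.

To make $(z,y)$ fail, take two regions of type $E$ for $w,x$, and let $z=w$ and $y=x$. To make $(z,w)$ fail, give $(z,y)$ a type in $R_1\cap\mathbf W$, put $w,x\ll z,y$, and let $c=2$ except that $c(w,x)=1$. Conditions (S2) and (S3) hold because no other variable lies below $w$ or $x$. □

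**Lemma 4.11** If some atom is contained in $\{T,N\}$, then RSAT($\mathcal S$) is NP-hard.

**Proof:** We reduce from 3-SAT with three distinct variables in each clause. Fix a switch. Take disjoint copies of it: a copy $\Sigma_p$ for each propositional variable $p$, and copies $\Sigma_{C,1},\Sigma_{C,2},\Sigma_{C,3}$ for each clause $C$.

To *block* a sequence of gates $(a_1,b_1),\dots,(a_k,b_k)$ means to add the *links* $b_i\,\widehat N\,a_{i+1}$ for $i<k$, and the formula $a_1\mathbf U'b_k$. These relations belong to $\mathcal S$ by Lemma 4.8. In every model, some gate of a blocked sequence fails, since otherwise $a_1\le b_k$.

Let $\Theta$ be the union of the copies, with the following sequences blocked:

1. for each clause $C$, the gates $0$ of $\Sigma_{C,1},\Sigma_{C,2},\Sigma_{C,3}$, in this order;
2. whenever the $j$th literal of $C$ is falsified by setting $p=i$, gate $i$ of $\Sigma_p$ followed by gate $1$ of $\Sigma_{C,j}$.

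We show that $\Theta$ has a model iff the clauses are satisfiable.

*only-if:* Give each $p$ a value $i$ such that gate $i$ of $\Sigma_p$ holds. For each clause $C$, gate $0$ fails in some $\Sigma_{C,j}$, so gate $1$ holds there. By item 2, the gate for the value that falsifies the $j$th literal fails. That value was not chosen, so the literal is true.

*if:* Fix a satisfying assignment and choose a model of each copy. In $\Sigma_p$, let the gate for the value not taken by $p$ fail. In $\Sigma_{C,j}$, let gate $0$ fail if the literal is true, and let gate $1$ fail otherwise. Every blocked sequence now contains a failing gate. It remains to combine these local models.

Consider the directed graph with the copies as nodes and one arc for each link. It is acyclic. Since the variables of a clause are distinct, it has *at most one path from any copy to any other*.

Let $\le$ be the preorder generated by the local preorders and the links. By acyclicity, it agrees with the local preorder on each copy. Within a copy, keep the local $\ll$ and $c$. Say that $x$ and $y$ *touch* if there are $x_0\le x$ and $y_0\le y$ in a common copy with $c(x_0,y_0)\ge1$. For $x,y$ in different copies, put $x\ll y$ iff $x\le y$, and let $c(x,y)$ be $2$ if they touch and $0$ otherwise.

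Condition (S1) holds because an increasing sequence that leaves a copy never returns to it.

For (S2) and (S3), let $y\le z$ and $c(x,y)\ge1$. If $x,y,z$ lie in one copy, the local model gives what is needed. Otherwise we show that $c(x,z)=2$. The variables $x,y$ touch, say through $x_0,y_0$, and so $x,z$ touch through the same pair. This settles the case where $x$ and $z$ lie in different copies. If they lie in the same copy $\Sigma$, then $y$ lies in an earlier copy, and so do $x_0,y_0$. By uniqueness of paths, the increasing sequences from $x_0$ to $x$ and from $y_0$ to $z$ enter $\Sigma$ through the same link. Thus $x$ and $z$ have a common lower bound in $\Sigma$, and $c(x,z)=2$ by (S2) in the local model.

We have obtained a scenario that satisfies all copies and all links. Finally, consider a blocked sequence. An increasing sequence from $a_1$ to $b_k$ would have to use exactly its links, again by uniqueness of paths. All its gates would then hold, which is not the case. So $a_1\mathbf U'b_k$ is satisfied as well. □

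We drop the standing assumption on $\mathcal S$ and put the pieces together.

**Theorem 4.12** Let $\mathcal S\subseteq R_8$. If $\mathcal S$ is contained in one of the fifteen classes of Table 3, then path consistency decides RSAT($\mathcal S$) in cubic time. Otherwise RSAT($\mathcal S$) is NP-complete. Unless P = NP, these fifteen classes are exactly the maximal tractable subclasses of RCC-8.

**Proof:** The first claim follows from Theorems 3.2, 3.4 and 3.5.

If $\mathcal S$ is contained in none of the classes, the same holds for $\langle\mathcal S\rangle$, so the preceding lemmata apply to $\langle\mathcal S\rangle$. By Lemma 4.4, it has a symmetric atom inside $\mathbf P$ or an atom inside $\{T,N\}$. Hence RSAT($\langle\mathcal S\rangle$) is NP-hard by Lemma 4.7 or Lemma 4.11, and RSAT($\mathcal S$) is NP-complete by Lemma 2.5.

The last claim now follows from Proposition 3.6. □

## 5. Discussion

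Theorem 4.12 contains the classification of RCC-5. Read $\mathtt{DR}$ as $\{D,E\}$ and $\mathtt{PP}$ as $\{T,N\}$, and restrict Table 3 to the resulting 32 relations. In the notation of Jonsson and Drakengren, $\widehat{\mathcal H}_8$ and $\mathcal K$ become $R_5^{28}$, $\mathcal G_{D,D}$ becomes $R_5^{20}$, $\mathcal E$ becomes $R_5^{17}$, and both classes $\mathcal L_X$ become $R_5^{14}$. Each remaining class becomes a subset of $R_5^{28}$ or $R_5^{20}$.

Two examples show how RCC-8 differs. First, each RCC-5 relation is tractable on its own, whereas *RSAT is NP-complete for the single relation* $\{\mathtt{TPP},\mathtt{NTPP}^{-1}\}$. This relation and its converse are the only two that lie in none of the fifteen classes. Indeed, a non-empty relation outside $\mathcal E$ and all nine $\mathcal G_{Y,Z}$ is a subset of $\mathbf P$. To lie outside $\mathcal K$ it must be two-way. To lie outside both $\mathcal L_X$ it must contain neither $\{T,T'\}$ nor $\{N,N'\}$. This leaves $\{T,N'\}$ and $\{N,T'\}$. The fifteen classes thus cover 254 of the 256 relations, where the three of Renz cover 180.

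Second, consider

$$\big\{\bot,\ \{EQ\},\ \{T,T'\},\ \{N,N'\},\ \mathbf B-\{EQ\},\ \top\big\}.$$

By Table 2, this set is closed under converse, intersection and composition. Its only basic relation is equality, and its RCC-5 relations form a tractable class. It is nevertheless NP-complete, because $\{T,T'\}$ lies only in $\mathcal L_T$ and $\{N,N'\}$ lies only in $\mathcal L_N$. Those three operations alone therefore cannot derive its hardness from the classifications of Jonsson and Drakengren or of Renz.

The choice of space matters little. Every satisfiable network can be realized by regular closed subsets of $\mathbb R^d$, for any $d\ge1$ (Renz, 1998), so the theorem holds in each of these spaces. It does not address the variant in which regions must be connected subsets of the plane. Nor does it cover relations of higher arity, for which a classification that does not assume the basic relations would be a natural next step.

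## 6. Conclusions

Each of the $2^{256}$ subclasses of RCC-8 is either decided by path consistency or NP-complete, and Table 3 tells which. This answers the question of Jonsson and Drakengren. Unless P = NP, there are exactly fifteen maximal tractable subclasses, and no polynomial-time algorithm decides a subclass that path consistency does not.
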